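\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\title{Item Quality Control with Pool Replenishment: Pathwise Optimality, Unknown Hazards, and Heterogeneous Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A testing program retires items that appear to have changed and writes new ones to replace them. Chen, Lee and Li proposed a detection rule that controls the local false non-discovery rate of the item pool. They proved it uniformly optimal when no item is ever added and all items follow one known model. We develop an optimality theory without these restrictions. For a general class of replenishment schemes, a sorting rule is shown to be pathwise optimal: it can be coupled with any admissible rule so that it has retired no more items at any time. When the items have different, unknown and possibly non-geometric change point priors with a known bound on the hazard, the same rule is exactly minimax. Finally, for a pool of $K$ items of arbitrary known types, we construct a rule of level $\alpha$ whose expected number of retirements, at every horizon, is at most $1+4/K$ times that of any rule of level $\alpha-\sqrt{24\alpha\log K/K}-4/K$, plus $K+5$. These constants do not depend on the model, and an additive term of order $K$ is unavoidable. The existing rule can be worse by an unbounded factor.
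\end{abstract}

\section{Introduction}

A testing program that reuses its items must retire those that have leaked or drifted, and must write new items to take their place. New items are expensive. Monitoring should therefore keep the share of changed items in the pool low while retiring as few items as possible.

Chen, Lee and Li (2022), henceforth CLL, treat this task as a compound Bayesian change detection problem. After each administration, their rule ranks the items by the posterior probability of a change. It then removes the fewest items that bring the local false non-discovery rate (FNR) down to a level $\alpha$. CLL prove two theorems. Their Theorem~1 shows that the local FNR is still controlled when unknown parameters are replaced by worst-case values, and makes no claim of optimality. Their Theorem~2 shows that the rule is optimal in expectation at all times.\footnote{The arXiv version prints the conclusion as $E|D'_t|\le E|D_t|$ for every admissible competitor $D'$. This fails for the competitor that removes everything at $t=1$. We read the conclusion as in Chen and Li (2023), whose proof it follows: the expected number of remaining items is maximal.} It assumes that no new items are added, that items enter test forms independently, and that all items share one known geometric prior and one known pair of densities.

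That theorem builds on Chen and Li (2023). The most general optimality theory of this kind that we know is due to Lu, Chen and Li (2022), who allow other measures of risk and utility. Their streams also form a set that can only shrink, with i.i.d.\ change points from a known prior. Replenishment raises a new difficulty. An early removal now buys a new item, so a competitor may hold a strictly better pool than the myopic rule. The ordering of pools used in the earlier proofs then fails.

This paper makes three contributions. First, we prove exact optimality for replenished pools (Theorem~\ref{thm:path}). The result contains Theorem~2 of CLL and strengthens its conclusion from expectations to whole sample paths. It covers their own rule and risk when new items arrive on a schedule. When removed items are replaced one for one, it covers the local FNR of the refilled pool, and we show that a uniformly optimal rule need not exist if the risk is measured before refilling. Second, we extend Theorem~1 of CLL to non-geometric priors and prove that the worst-case rule is exactly minimax when only the priors are unknown (Theorem~\ref{thm:minimax}). Third, we treat items with different hazards, exposure rates and signal distributions. Here ranking by posterior probability can lose an unbounded factor, and we give a rule that is nearly optimal at every horizon (Theorem~\ref{thm:het}).

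Several ideas come from earlier work. The posterior recursion goes back to Shiryaev (1963), and its monotone coupling is used by Chen and Li (2023) and by CLL. Postponing an action until it is forced is the principle of lazy online algorithms (Manasse, McGeoch and Sleator, 1990). Replacing the worst units first is familiar from machine replacement (Jones, Zydiak and Hopp, 1991; Childress and Durango-Cohen, 2005). Unnikrishnan, Veeravalli and Meyn (2011) use least favorable models for a single stream. Section~\ref{sec:het} uses the relaxation of Whittle (1988) and the idea of following a simulated stationary system, which we take from Hong et al.\ (2023).

Section~\ref{sec:model} presents the model and the pathwise result. Sections~\ref{sec:unknown} and~\ref{sec:het} treat unknown priors and heterogeneous items, and Section~\ref{sec:conc} discusses limitations. Proofs are in the appendix.

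\section{Bayesian Change Point Detection with Replenishment}\label{sec:model}

\subsection{General Framework}\label{subsec:general}

Items are numbered in order of entry. At administration $t$ the pool is $S_t$, the test form is $S_t^*\subset S_t$, and a Euclidean statistic $X_{kt}$ is observed for each $k\in S_t^*$. Let $\mathcal F_t$ be generated by everything observed up to time $t$ and by any independent randomization used by the rule. A rule selects an $\mathcal F_t$-measurable set $D_t\subset S_t$, which is removed permanently. Its cumulative cost is
\[
N_t=|D_1|+\cdots+|D_t|,\qquad N_0=0.
\]

\paragraph{Replenishment.} Let $I_t(n)$, for integers $t,n\ge0$, be positive integers that are nondecreasing in both $t$ and $n$. Here $I_t(n)$ is the total number of items supplied before administration $t+1$ if $n$ items have been removed. Thus
\[
S_{t+1}=\{1,\dots,I_t(N_t)\}\setminus(D_1\cup\cdots\cup D_t),\qquad t\ge0 .
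\]
Examples are the \emph{closed pool} $I_t(n)=K$, \emph{scheduled arrivals} $I_t(n)=M_t$, \emph{one-for-one replacement} $I_t(n)=K+n$, and replacement from a limited supply, $I_t(n)=\min\{K+n,M_t\}$.

\paragraph{Test assembly.} Given $S_t$, the form is drawn independently of the past in one of two ways.
\begin{itemize}
\item[(A1)] Each item of $S_t$ is used independently with probability $\lambda_t$.
\item[(A2)] Replacement is one for one, and $S_t^*$ is a simple random sample of size $m$.
\end{itemize}

\paragraph{Change points.} An item is unchanged at its first use. At any later use, say at time $t$, an unchanged item changes with probability $\rho_t\in[0,1)$ just before its statistic is generated. Changes are permanent. The statistic has density $p_t$ if the item is unchanged and $q_t$ otherwise. All these draws are independent. We assume that $p_t>0$ wherever $q_t>0$, and write $L_t=q_t/p_t$. A constant $\rho_t$ gives the geometric prior of CLL.

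Let $W_{kt}$ be the probability, given $\mathcal F_t$, that item $k$ has changed by time $t$. Define its \emph{state} $V_{kt}$ to be $-1$ if it has not been used by time $t$, and $W_{kt}$ otherwise, so that $W_{kt}=\max\{V_{kt},0\}$. Put
\[
\delta_t(-1)=0,\qquad \delta_t(v)=v+(1-v)\rho_t\ \ (0\le v<1),\qquad
\psi(\delta,\ell)=\frac{\delta\ell}{1-\delta+\delta\ell}.
\]
These functions are nondecreasing in each argument. Pools and forms are chosen from the observed past, so the likelihood factorizes over items. Hence, given $\mathcal F_{t-1}$ and the form, the statistics are independent, and $X_{kt}$ has density $(1-\delta)p_t+\delta q_t$ with $\delta=\delta_t(V_{k,t-1})$. Bayes' formula gives
\begin{equation}\label{eq:update}
V_{kt}=\begin{cases}
\psi\big(\delta_t(V_{k,t-1}),L_t(X_{kt})\big),&k\in S_t^*,\\
V_{k,t-1},&k\in S_t\setminus S_t^*.
\end{cases}
\end{equation}

\subsection{Proposed Compound Detection Procedure}

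The local FNR can be measured before or after the pool is refilled:
\[
R_t=\frac{\sum_{k\in S_t\setminus D_t}W_{kt}}{\max\{|S_t\setminus D_t|,1\}},\qquad
R_t^+=\frac{\sum_{k\in S_t\setminus D_t}W_{kt}}{\max\{|S_{t+1}|,1\}} .
\]
The first is the risk of CLL. The second is the posterior mean share of changed items in the pool from which the next form is drawn. We have $R_t^+\le R_t$, with equality in a closed pool. A rule has \emph{level} $\alpha$ if $R_t\le\alpha$ almost surely for all $t$. The \emph{CLL rule} removes items in decreasing order of $W_{kt}$ until $R_t\le\alpha$.

To treat several constraints together, fix arbitrary budgets $b_t(n)\ge0$. A rule is \emph{$b$-admissible} if, almost surely,
\begin{equation}\label{eq:budget}
\sum_{k\in S_t\setminus D_t}W_{kt}\le b_t(N_t)\qquad\text{for all }t\ge1.
\end{equation}

\begin{algo}[Budget rule]\label{alg:budget}
The input at time $t$ is $N_{t-1}$ and the states $(V_{kt})_{k\in S_t}$.
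\begin{enumerate}
\item List $S_t$ as $k_1,\dots,k_{|S_t|}$ in increasing order of state, breaking ties by label.
\item Find the smallest $d\in\{0,\dots,|S_t|\}$ such that
$\sum_{i=1}^{|S_t|-d}\max\{V_{k_i,t},0\}\le b_t(N_{t-1}+d)$.
\item Let $D_t$ consist of the last $d$ items of the list.
\end{enumerate}
\end{algo}

The value $d=|S_t|$ always passes the test in step 2, so the rule is well defined and $b$-admissible. We say that one rule \emph{dominates} another if the two monitoring processes can be constructed on one probability space so that their costs $N_t$ and $N'_t$ satisfy
\begin{equation}\label{eq:dom}
P(N_t\le N'_t\text{ for all }t)=1 .
\end{equation}

\begin{theorem}\label{thm:path}
Under the model of Section~\ref{subsec:general}, for any supply functions $I_t$ and any budgets $b_t$, Algorithm~\ref{alg:budget} dominates every $b$-admissible rule.
\end{theorem}

Call $f(N_1,N_2,\dots)$ a \emph{monotone cost} if $f$ is nonnegative, measurable and nondecreasing in each coordinate. Algorithm~\ref{alg:budget} minimizes the expectation of every monotone cost. Examples are the number of removals by any date, the discounted number of removals, and the indicator that removals ever exceed a given production plan. In the four supply examples above, $I_t(n)-n$ is nonincreasing in $n$, so \eqref{eq:dom} also gives $|S_t|\ge|S'_t|$ for all $t$.

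\begin{corollary}\label{cor:risk}
\begin{enumerate}
\item[(a)] Under (A1) with any scheduled arrivals, the CLL rule dominates every rule of level $\alpha$.
\item[(b)] For any supply functions, Algorithm~\ref{alg:budget} with $b_t(n)=\alpha(I_t(n)-n)^+$ satisfies $R_t^+\le\alpha$ for all $t$ and dominates every rule that does so. In particular, it dominates every rule of level $\alpha$.
\item[(c)] Under (A2) with $m<K$, Algorithm~\ref{alg:budget} with $b_t\equiv\alpha(K-m)$ has level $\alpha$ and dominates every rule of level $\alpha(1-m/K)$.
\end{enumerate}
\end{corollary}

Theorem~2 of CLL follows from part (a) by taking a closed pool and constant parameters, and then taking expectations. The next result shows that part (a) does not extend to one-for-one replacement.

\begin{proposition}\label{prop:replace}
Suppose that replacement is one for one, every item is used at every administration, $p_t=q_t$, and $\rho_t\equiv\rho$.
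\begin{enumerate}
\item[(a)] Let $K$ be even, $0<\alpha<2/3$ and $\rho=3\alpha/2$. For every rule of level $\alpha$ there are $t\in\{1,2\}$ and a competitor of level $3\alpha/4$ with $EN_t\ge EN'_t+K/6$. Hence no rule of level $\alpha$ is uniformly optimal.
\item[(b)] For any $\alpha\in(0,1)$ and $\epsilon>0$, there are $K$, $\rho$ and a competitor of level $\alpha$ such that the CLL rule has $\lim_{t\to\infty}N_t/N'_t\ge2-\epsilon$.
\end{enumerate}
\end{proposition}

\section{When the Model is not Completely Known}\label{sec:unknown}

We now give each item its own unknown prior. If item $k$ is still unchanged when it is used for the $e$th time, with $e\ge2$, at administration $t$, it changes with an unknown probability
\[
\eta_k(e,t)\in[0,\rho_t].
\]
Only the bounds $\rho_t$ are known. This class contains the item-specific geometric priors of CLL, mixtures of them, and priors under which an item may never change. The post-change density is $q_t(\cdot\mid\pi_k)$. It is continuous in the unknown parameter $\pi_k$, which lies in a known compact set $\Theta$. The rest of the model is as before.

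Let $V_{kt}(\pi)$ be computed from \eqref{eq:update} with the bounds $\rho_t$ and the densities $q_t(\cdot\mid\pi)$. Following CLL, put $\overline V_{kt}=\sup_{\pi\in\Theta}V_{kt}(\pi)$ and $\overline W_{kt}=\max\{\overline V_{kt},0\}$. A rule is \emph{robustly $b$-admissible} if \eqref{eq:budget} holds, with the true posterior probabilities, under every model in the class.

\begin{theorem}\label{thm:minimax}
\begin{enumerate}
\item[(a)] Under every model in the class, $W_{kt}\le\overline W_{kt}$. Hence the CLL rule run with $\overline W$ has level $\alpha$, and Algorithm~\ref{alg:budget} run with $\overline V$ is robustly $b$-admissible. This also holds if $p_t$ and $q_t(\cdot\mid\pi)$ depend on $k$.
\item[(b)] Suppose that $\Theta$ is a single point. Let $N=(N_t)_{t\ge1}$ be the cost of Algorithm~\ref{alg:budget} run with $\overline V$, and let $N'$ be the cost of any robustly $b$-admissible rule. For every monotone cost $f$,
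\[
\sup_\eta E_\eta f(N)\le\sup_\eta E_\eta f(N').
\]
The supremum on the left is attained at $\eta_k(e,t)\equiv\rho_t$.
\end{enumerate}
\end{theorem}

Thus a single rule is minimax for all horizons and all monotone costs. For a closed pool or scheduled arrivals, with the budget that corresponds to $R_t\le\alpha$, it is the worst-case rule in Theorem~1 of CLL.

\section{When Items are Heterogeneous}\label{sec:het}

\subsection{Model and Benchmark}

Suppose that the pool has $K$ slots, and that a removed item is replaced at once by a new item of the same type. An item in slot $k$ is used independently at each administration with probability $\lambda_k\in(0,1]$. From its second use on, it has hazard $\rho_k\in(0,1)$ per use. Its statistics have density $p_k$ before the change and $q_k(\cdot\mid\pi)$ after it. The parameter $\pi$ is unobserved, and is drawn anew for each item from a distribution $G_k$, which may be a point mass. Items are independent. The types $(\lambda_k,\rho_k,p_k,q_k,G_k)$ are known and arbitrary. In this section $W_{kt}$ is the posterior probability of a change for the item in slot $k$, and the risk is the original risk $R_t$ of CLL.

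Consider a single item of type $k$. Its \emph{age} is the number of administrations it has spent in the pool. Let $Z(j)$ indicate that it has changed by age $j$. A \emph{lifetime} $T_k\ge1$ is a stopping time with finite mean, based on the item's own exposures and statistics and on an independent random seed. Put
\[
r_k=\frac1{ET_k},\qquad a_k=r_k\,E\sum_{j=1}^{T_k-1}Z(j).
\]
If slot $k$ always uses $T_k$, these are the long-run frequencies with which it removes an item and with which it keeps a changed item. For $\gamma\in(0,1)$, define
\begin{equation}\label{eq:phi}
\Phi(\gamma)=\inf_{T_1,\dots,T_K}\Big\{\sum_{k=1}^K r_k:\ \sum_{k=1}^K a_k\le\gamma\sum_{k=1}^K(1-r_k)\Big\}.
\end{equation}
The slots in \eqref{eq:phi} interact through one linear constraint. Its Lagrangian is a sum of $K$ single-item replacement problems, of the kind studied by Girshick and Rubin (1952).

\subsection{Proposed Procedure}

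Fix $\alpha\in(0,1)$, put
\[
\Delta=\sqrt{\frac{24\alpha\log K}{K}}+\frac4K,\qquad \beta=\alpha-\Delta,
\]
and assume that $\beta>0$. Choose lifetimes that are feasible for $\Phi(\beta)$ and satisfy
\begin{equation}\label{eq:choice}
r:=\sum_k r_k\le\min\{K/2,\ (1+1/K)\Phi(\beta)\}.
\end{equation}
They exist by Lemma~\ref{lem:phi} in the appendix. Let $h=\lceil1/r\rceil$.

Applying these lifetimes directly to a new pool may fail, because all items then age together. We stagger the slots by the following \emph{schedule}. It starts from $K$ unused items and runs independently in each slot $k$.
\begin{enumerate}
\item Draw an age $A$ with $P(A=j)=r_kP(T_k>j)$, $j\ge0$. Given $A=j$, simulate the seed and the first $j$ steps of a \emph{virtual item}, including its change status, conditionally on $T_k>j$. Its parameter $\pi$ is drawn only when it changes.
\item From now on, the virtual item is used exactly when the real item is used. At the first such use, simulate its change status and its statistic. If it has changed by then, continue to simulate its statistics. Otherwise, give it all later statistics of the real item.
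\item Remove the first real item when $T_k$ stops the virtual item. Remove each later item by applying $T_k$, with a new seed, to that item's own observations.
\end{enumerate}

\begin{algo}[Rule for heterogeneous items]\label{alg:het}
Start the schedule. At administration $t$, let $D$ be the set that it would remove.
\begin{enumerate}
\item If removing $D$ gives $R_t\le\alpha$, and $t$ is not a multiple of $K^2h$, set $D_t=D$.
\item Otherwise, set $D_t=S_t$ and restart the schedule with new randomness.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:het}
The following hold for all item types and all $t\ge1$.
\begin{enumerate}
\item[(a)] Every rule of level $\gamma\in(0,1)$ has $EN'_t\ge(t+1)\Phi(\gamma)-K$.
\item[(b)] Algorithm~\ref{alg:het} has level $\alpha$, and $EN_t\le(1+4/K)\,t\,\Phi(\beta)+1$.
\item[(c)] Against every rule of level $\beta$, Algorithm~\ref{alg:het} satisfies
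\begin{equation}\label{eq:main}
EN_t\le(1+4/K)\,EN'_t+K+5 .
\end{equation}
Against every rule of level $\alpha$, \eqref{eq:main} holds with $EN'_t+tK\Delta/\beta$ in place of $EN'_t$.
\end{enumerate}
\end{theorem}

The competitor in \eqref{eq:main} may be designed for the horizon $t$, whereas Algorithm~\ref{alg:het} does not know $t$. Proposition~\ref{prop:replace}(a) applies to this model, and its competitors have $N'_t\le K/2$ at the relevant horizon. It follows that no rule can reduce the additive term in \eqref{eq:main} to $o(K)$. The CLL rule satisfies no bound of the form \eqref{eq:main} with constants that depend only on $\alpha$ and $K$.

\begin{proposition}\label{prop:unbounded}
Fix $\alpha<1/2$ and $K$ with $\beta K\ge4$. There is a sequence of models and horizons along which $EN_t$ tends to infinity for the CLL rule and remains bounded for Algorithm~\ref{alg:het}.
\end{proposition}

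\begin{remark}[Comparison with existing results]
Chen and Li (2023, Example~3) show that heterogeneous streams need not admit a uniformly optimal rule. Theorem~\ref{thm:het} shows how close one can come in a replenished pool. The problem is also a weakly coupled Markov decision process. For heterogeneous processes with finite state spaces, Zhang, Hong and Wang (2025) obtain an additive long-run gap of order $K^{-1/2}$ per component under a mixing assumption. The bound of Hong et al.\ (2023) is also additive, and is proportional to a synchronization time. Such bounds say little when changes are rare, since the optimal removal rate per slot may then be far below $K^{-1/2}$. Bound \eqref{eq:main} is multiplicative in the removal rate, holds at every horizon, and involves no time scale of the model.
\end{remark}

\section{Concluding Remarks}\label{sec:conc}

For items of one type, removing the most suspicious items as late as the budget allows is optimal along every path of a suitable coupling. It is also minimax when the priors are unknown. For items of different types, the posterior probability alone is not an adequate ranking, but lifetimes chosen slot by slot are nearly optimal.

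Theorems~\ref{thm:path} and~\ref{thm:minimax} hold for every pool size. Theorem~\ref{thm:het} is a result for large pools. It requires $\alpha K>24\log K$, so it does not cover the design $K=500$, $\alpha=0.01$ simulated by CLL. We have not optimized its constants or evaluated the procedures numerically. It also assumes independent exposures and a known hazard for each slot. Exact minimax optimality with an unknown post-change parameter is not established here.

\appendix
\section{Proof of Theoretical Results}

\subsection{Proof of Theorem~\ref{thm:path}}

Theorem~\ref{thm:path} is the case of equality in \eqref{eq:pred} below. The general case is needed for Theorem~\ref{thm:minimax}.

\begin{lemma}\label{lem:couple}
Consider two systems with the same supply functions, budgets and assembly scheme. The second, marked by primes, follows the model of Section~\ref{subsec:general} and uses a $b$-admissible rule. The first uses Algorithm~\ref{alg:budget}, with states computed by \eqref{eq:update}. In the first system, given its observed past and its form, suppose that the statistics are independent with densities $(1-\delta_{kt})p_t+\delta_{kt}q_t$, where $\delta_{kt}$ is determined by that past and
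\begin{equation}\label{eq:pred}
\delta_{kt}\le\delta_t(V_{k,t-1}).
\end{equation}
Then the systems can be coupled so that \eqref{eq:dom} holds.
\end{lemma}

\begin{proof}
We first note that $L_t(X)$ is stochastically larger under $q_t$ than under $p_t$. Indeed, for $y\ge1$ we have $\int_{L_t>y}q_t\ge\int_{L_t>y}p_t$, and for $y<1$ we have $\int_{L_t\le y}q_t\le\int_{L_t\le y}p_t$. The law of $L_t(X)$ under $(1-\delta)p_t+\delta q_t$ is therefore stochastically increasing in $\delta$. Given $\delta\le\delta'$, we can draw the two likelihood ratios as quantiles of one uniform variable, and then draw each observation from its conditional law given its likelihood ratio. This yields $X$ and $X'$ with the two mixture densities and with $L_t(X)\le L_t(X')$.

A \emph{matching} is a one-to-one pairing of some items of the first pool with items of the second, such that each first item has a state no larger than that of its partner. We construct the observable processes step by step, after drawing the competitor's randomization independently. Before each administration $t$, we maintain the following property:
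\begin{equation}\label{eq:inv}
N_{t-1}\le N'_{t-1},\quad\text{and there is a matching with at least }I_{t-1}(N_{t-1})-N'_{t-1}\text{ pairs}.
\end{equation}
Since $|S_t|=I_{t-1}(N_{t-1})-N_{t-1}$, this says that the first system has no more unmatched items than it has saved removals. At $t=1$ the pools are identical, so \eqref{eq:inv} holds.

\emph{Step 1: administration.} Under (A1), give matched items a common exposure indicator, and draw the other indicators independently. Under (A2) both pools have $K$ items. Extend the pairing to a bijection, draw the first form, and take its image as the second form. In either case, matched items are used together.

For a used pair $(k,k')$ we have $\delta_{kt}\le\delta_t(V_{k,t-1})\le\delta_t(V'_{k',t-1})$. Draw their statistics so that $L_t(X_{kt})\le L_t(X'_{k't})$. Use independent draws for different pairs and for unmatched items. Given the joint past, each system then has its prescribed conditional law. By \eqref{eq:update} and the monotonicity of $\psi$, the pairs still form a matching after the update.

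\emph{Step 2: removal.} Let the competitor choose $D'_t$, and put $c=N'_t-N_{t-1}\ge0$. Discard the pairs whose second item lies in $D'_t$. At least
\[
I_{t-1}(N_{t-1})-N'_t=|S_t|-c
\]
pairs remain. Keep exactly $j=(|S_t|-c)^+$ of them. The $i$th smallest state among their first items is at least the $i$th smallest state in $S_t$. We may therefore replace these first items by $C=\{k_1,\dots,k_j\}$, the first $j$ items in the list of Algorithm~\ref{alg:budget}, and still have a matching. If $c\le|S_t|$, then
\[
\sum_{k\in C}\max\{V_{kt},0\}\le\sum_{k'\in S'_t\setminus D'_t}W'_{k't}\le b_t(N'_t)=b_t(N_{t-1}+c).
\]
Thus $d=c$ passes the test in Algorithm~\ref{alg:budget}, and $|D_t|\le c$. If $c>|S_t|$, the same inequality is trivial. In both cases $N_t\le N'_t$, and no item of $C$ is removed.

\emph{Step 3: replenishment.} The first pool receives $g=I_t(N_t)-I_{t-1}(N_{t-1})\ge0$ new items. They have the smallest possible state, so they can be paired with any unmatched items of $S'_{t+1}$. This gives a matching with $\min\{j+g,|S'_{t+1}|\}$ pairs. Now
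\[
j+g\ge I_t(N_t)-N'_t,\qquad |S'_{t+1}|=I_t(N'_t)-N'_t\ge I_t(N_t)-N'_t,
\]
where the last inequality uses $N_t\le N'_t$. Hence \eqref{eq:inv} holds at time $t+1$. The Ionescu-Tulcea theorem extends the construction to all times.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:risk}}

(a) Here $|S_t\setminus D_t|=M_{t-1}-N_t$, so level $\alpha$ is the constraint \eqref{eq:budget} with $b_t(n)=\alpha(M_{t-1}-n)^+$. Sorting by $V$ and sorting by $W$ differ only among items with $W_{kt}=0$, which neither rule removes. Algorithm~\ref{alg:budget} is therefore the CLL rule.

(b) Since $|S_{t+1}|=I_t(N_t)-N_t$, the constraint $R_t^+\le\alpha$ is \eqref{eq:budget} with the stated budget. The last claim follows from $R_t^+\le R_t$.

(c) Before each administration, the posterior probabilities in the pool sum to at most $\alpha(K-m)$. The $K-m$ items outside the form keep their values, so $d=m$ passes the test. Thus $|D_t|\le m$ and $R_t\le\alpha$. Every rule of level $\alpha(1-m/K)$ satisfies \eqref{eq:budget}, because it keeps at most $K$ items. \qed

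\subsection{Proof of Proposition~\ref{prop:replace}}

An item of age $j$ has posterior probability $w(j)=1-(1-\rho)^{j-1}$.

(a) At $t=2$ there are $N_1$ items with $W=0$ and $K-N_1$ original items with $W=3\alpha/2$. If the rule keeps $y$ original items, then $3\alpha y/2\le\alpha(y+N_1)$, so $y\le2N_1$. Hence $N_2\ge K-y\ge K-2N_1$, and
\[
2EN_1+(EN_2-K/2)\ge K/2 .
\]
It follows that $EN_1\ge K/6$ or $EN_2\ge K/2+K/6$. One competitor removes nothing at $t=1$, and so has $N'_1=0$. Another removes $K/2$ items at $t=1$ and none at $t=2$, and so has $R_2=3\alpha/4$ and $N'_2=K/2$. Let each remove the whole pool at all later times. Both then have level $3\alpha/4$.

(b) Let $J=\min\{j:w(j)>\alpha\}\ge2$ and $K=2(J-1)$. Under the CLL rule all items have the same age, and all are removed at age $J$. Thus $N_t=K\lfloor t/J\rfloor$. Let the competitor remove one oldest item at each administration, so that $N'_t=t$. The sorted ages of the items it keeps are at most $1,\dots,K-1$. Since $w$ is increasing and concave, its risk is at most $w(K/2)=w(J-1)\le\alpha$. Finally, $N_t/N'_t\to2-2/J$, and $J\to\infty$ as $\rho\to0$. \qed

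\subsection{Proof of Theorem~\ref{thm:minimax}}

(a) The true state obeys \eqref{eq:update} with $\eta_k(e,t)$ in place of $\rho_t$ and with the density $q_t(\cdot\mid\pi_k)$. The map $(v,\eta)\mapsto v+(1-v)\eta$ is nondecreasing in both arguments, as is $\psi$. By induction on $t$, the true state is at most $V_{kt}(\pi_k)\le\overline V_{kt}$. This argument concerns one item at a time, so the densities may depend on $k$. Any constraint enforced on a sum of the $\overline W_{kt}$ therefore holds for the corresponding sum of the $W_{kt}$.

(b) Fix $\eta$. Given the observed past and the form, the statistics are independent mixtures of $p_t$ and $q_t$. The weight of $q_t$ is zero at a first use. At a later use it is $W_{k,t-1}+(1-W_{k,t-1})\eta_k(e,t)$, which is at most $\delta_t(\overline V_{k,t-1})$ by (a). Hence \eqref{eq:pred} holds.

Write $E_\rho$ for expectation under $\eta_k(e,t)\equiv\rho_t$. A robustly $b$-admissible rule is $b$-admissible under that model. Lemma~\ref{lem:couple} therefore gives
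\[
E_\eta f(N)\le E_\rho f(N')\le\sup_{\tilde\eta}E_{\tilde\eta}f(N').
\]
Taking the supremum over $\eta$ proves the inequality. Taking Algorithm~\ref{alg:budget} itself as the competitor proves the last claim. \qed

\subsection{Proof of Theorem~\ref{thm:het}}

We use three lemmas. The last two concern the schedule run indefinitely, without restarts.

\begin{lemma}\label{lem:phi}
We have $0<\Phi(\beta)\le K/2$, and lifetimes satisfying \eqref{eq:choice} exist. Moreover, $\Phi(\beta)\le\Phi(\alpha)+K\Delta/\beta$.
\end{lemma}

\begin{proof}
Since $Z(1)=0$, the lifetimes $T_k\equiv2$ have $(r_k,a_k)=(1/2,0)$ and are feasible. Let $\tau_k$ be the last age at which an item of type $k$ is unchanged. It has finite mean, and $\sum_{j<T_k}Z(j)\ge T_k-1-\tau_k$. Hence $a_k\ge1-r_k(1+E\tau_k)$, and feasibility implies $\sum_k r_k(1+E\tau_k)\ge(1-\beta)K$. Thus $\Phi(\beta)>0$, so some feasible family has total rate at most $(1+1/K)\Phi(\beta)$. The better of this family and $T_k\equiv2$ satisfies \eqref{eq:choice}.

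For the last claim, take a family that is feasible for $\Phi(\alpha)$, with total rate $r^\circ$. Define $\omega$ by $\omega/(1-\omega)=2\Delta/\beta$. In slot $k$, use the lifetime $T_k$ or the lifetime $2$ with probabilities proportional to $(1-\omega)r_k$ and $\omega/2$. The resulting pair of frequencies is $(1-\omega)(r_k,a_k)+\omega(1/2,0)$. The new family is feasible for $\Phi(\beta)$, because
\[
(1-\omega)\sum_k a_k\le(1-\omega)(\beta+\Delta)(K-r^\circ)\le\beta\{(1-\omega)(K-r^\circ)+\omega K/2\}.
\]
Its total rate is at most $r^\circ+\omega K/2\le r^\circ+K\Delta/\beta$.
\end{proof}

\begin{lemma}\label{lem:stationary}
Under the schedule the slots are independent, and for every $s\ge1$,
\[
P(k\in D_s)=r_k,\qquad E\big(W_{ks}1_{\{k\notin D_s\}}\big)\le a_k .
\]
\end{lemma}

\begin{proof}
Independence holds by construction. Suppose that the virtual item is unchanged after the first use of the real item. Both items have then been used and are unchanged. The hazard is constant, and $\pi$ has not affected any observation, so their futures have the same law. We may therefore give the virtual item the subsequent change indicators of the real item, along with its statistics. In all cases, given $A=j$, the virtual item has the law of an ordinary item conditioned on $T_k>j$. Also, it has changed whenever the real item has.

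The first removal occurs at time $s$ with probability $\sum_{j\ge0}r_kP(T_k=j+s)=r_kP(T_k\ge s)$. Hence $u_s=P(k\in D_s)$ satisfies
\[
u_s=r_kP(T_k\ge s)+\sum_{i=1}^{s-1}u_iP(T_k=s-i),
\]
and induction gives $u_s=r_k$.

Put $z_j=E\{Z(j)1_{\{T_k>j\}}\}$. The probability that the virtual item has changed and is kept at time $s$ is $r_k\sum_{j\ge s}z_j$. This bounds the corresponding probability for the first real item. Later items contribute $\sum_{i=1}^{s-1}u_iz_{s-i}=r_k\sum_{j=1}^{s-1}z_j$. The probability that slot $k$ keeps a changed item at time $s$ is thus at most $r_k\sum_{j\ge1}z_j=a_k$. This probability equals $E(W_{ks}1_{\{k\notin D_s\}})$, since $D_s$ is $\mathcal F_s$-measurable and the schedule's random inputs are independent of the real items.
\end{proof}

The next lemma counts the opportunities for a violation in units of $h$ administrations. This is why the final bound does not depend on how slowly the items change.

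\begin{lemma}\label{lem:window}
Under the schedule, $P(R_s>\alpha\text{ for some }s\le u)\le K^{-3}\lceil u/h\rceil$ for every $u\ge1$.
\end{lemma}

\begin{proof}
Put $B=\alpha K$ and $x=\sqrt{6B\log K}$. Then $\Delta K/2=x+2$, and $x<B$ because $\beta>0$. Let $Y_{ks}=W_{ks}$ if $k\notin D_s$, and $Y_{ks}=\alpha$ otherwise. Then $R_s>\alpha$ if and only if $\sum_kY_{ks}>B$. It suffices to show that, in any window of $h$ consecutive administrations, this happens with probability at most $K^{-3}$.

Fix a window with last time $v$. We construct submartingales $(Q_{ks})_s$ on the window, independent across $k$, such that
\begin{equation}\label{eq:Q}
Y_{ks}\le Q_{ks}\le1,\qquad \sum_kEQ_{kv}\le B-x .
\end{equation}
If $r\ge1$, then $h=1$ and we take $Q=Y$. By Lemma~\ref{lem:stationary}, feasibility and $r\le K/2$,
\[
\sum_kEY_{kv}\le\beta(K-r)+\alpha r=B-\Delta(K-r)\le B-x .
\]
If $r<1$, then $hr<2$. Let $Q_{ks}=1$ if slot $k$ has a removal in the window at or before time $s$, and let $Q_{ks}=W_{ks}$ otherwise. After a removal, $Q_{ks}$ stays at $1$. If there has been no removal in the window by time $s$, the slot holds the same item at time $s+1$. Changes are permanent, so on this event
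\[
E(Q_{k,s+1}\mid\mathcal F_s)\ge E(W_{k,s+1}\mid\mathcal F_s)\ge W_{ks}=Q_{ks}.
\]
Thus $(Q_{ks})_s$ is a submartingale. Lemma~\ref{lem:stationary} gives $EQ_{kv}\le a_k+hr_k$, and so $\sum_kEQ_{kv}\le\beta K+2\le B-x$. This proves \eqref{eq:Q}.

Define $\theta>0$ by $e^\theta=B/(B-x)$. Apply Doob's maximal inequality to the submartingale $\exp(\theta\sum_kQ_{ks})$. By independence and the bound $e^{\theta y}\le1+(e^\theta-1)y$ for $0\le y\le1$,
\begin{align*}
P\Big(\max_s\sum_kY_{ks}>B\Big)
&\le\exp\{(e^\theta-1)(B-x)-\theta B\}\\
&=\exp\{x+B\log(1-x/B)\}\le e^{-x^2/(2B)}=K^{-3}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:het}]
(a) Modify the rule so that it removes every item at time $t+1$. Generate in advance the independent trajectories, indexed by age, of all potential items. Let $H_{ki}$ be the event that the $i$th item of slot $k$ is in the pool at some time up to $t+1$. On this event, let $T_{ki}$ be its age at removal.

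The event $H_{ki}$ is determined by the trajectories of the other items and the rule's randomization. These are independent of the item's own trajectory, and we treat them as its seed. Conditionally on $H_{ki}$, the variable $T_{ki}$ is then a lifetime. Let $n_k=\sum_iP(H_{ki})$ be the expected number of items that occupy slot $k$. Let $T_k$ be the mixture of these lifetimes with weights $P(H_{ki})/n_k$.

The ages at removal in each slot add up to $t+1$, so $ET_k=(t+1)/n_k$. Summing over slots gives
\begin{gather*}
\sum_kr_k=\frac{K+EN'_t}{t+1},\qquad
\sum_k(1-r_k)=\frac1{t+1}\sum_{s=1}^tE|S'_s\setminus D'_s|,\\
\sum_ka_k=\frac1{t+1}\sum_{s=1}^tE\sum_{k\in S'_s\setminus D'_s}W'_{ks}.
\end{gather*}
Since the rule has level $\gamma$, these lifetimes are feasible in \eqref{eq:phi}. Hence $K+EN'_t\ge(t+1)\Phi(\gamma)$.

(b) Removing the whole pool gives $R_t=0$, so Algorithm~\ref{alg:het} has level $\alpha$. Divide time into blocks of $K^2h$ administrations, and consider the first $u$ administrations of a block. Call the period from one start of the schedule to the next a \emph{run}.

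Condition on the past at the start of a run. By Lemma~\ref{lem:window}, the run ends in a violation within these $u$ administrations with probability at most
\[
\epsilon_u=K^{-3}\lceil u/h\rceil\le1/K .
\]
The expected number of runs is therefore at most $K/(K-1)$. The scheduled removals of a run within these administrations are at most those of the uninterrupted schedule over $u$ steps. By Lemma~\ref{lem:stationary}, the latter have mean $ru$. A violation causes at most $K$ further removals. Apart from the renewal at the end of the block, the expected cost of these $u$ administrations is thus at most $(ru+K\epsilon_u)K/(K-1)$.

Now sum over the blocks up to time $t$. The terms $\lceil u/h\rceil$ add up to $\lceil t/h\rceil\le rt+1$. The renewals at the ends of blocks cost at most $Kt/(K^2h)\le rt/K$. Hence
\[
EN_t\le\frac K{K-1}\Big(rt+\frac{rt+1}{K^2}\Big)+\frac{rt}K=\frac{K+1}{K-1}\,rt+\frac1{K(K-1)} .
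\]
The assumption $\beta>0$ forces $K\ge5$, and then $(K+1)^2/\{K(K-1)\}\le1+4/K$. Together with \eqref{eq:choice}, this proves (b).

(c) Part (a) gives $t\Phi(\beta)\le EN'_t+K$ for a rule of level $\beta$. Substituting into (b) gives \eqref{eq:main}. For a rule of level $\alpha$, part (a) and Lemma~\ref{lem:phi} give $t\Phi(\beta)\le EN'_t+K+tK\Delta/\beta$, and we substitute in the same way.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:unbounded}}

Let every item be used at every administration, and let the pre- and post-change densities coincide. Take $\rho_1=1/2$ and $\rho_2=\cdots=\rho_K=\rho$, and let $\rho\to0$. Put $w(t)=1-(1-\rho)^{t-1}$, and let the horizon $t_\rho$ be the last $t$ with $w(t)\le\alpha$. Then $t_\rho\le1+(\log2)/\rho$.

Up to time $t_\rho$, the CLL rule keeps the original items in slots $2,\dots,K$. Indeed, if the item in slot 1 has age 1, no removal is needed. Otherwise that item has posterior probability at least $1/2$, it ranks highest, and removing it suffices. In the latter case it must be removed whenever $(K-1)w(t)+1/2>\alpha K$, that is, whenever
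\[
w(t)>\alpha-\frac{1/2-\alpha}{K-1}.
\]
Since $w(1)=0$ and $w$ grows by at most $\rho$ per step, the number of such times $t\le t_\rho$ tends to infinity. Any two consecutive ones include a removal. Hence the cost of the CLL rule at time $t_\rho$ tends to infinity.

For Algorithm~\ref{alg:het}, consider the lifetimes $T_k\equiv n=\lfloor\beta/(4\rho)\rfloor$, where $n\ge2$ for small $\rho$. Then $a_1\le1\le\beta K/4$, and $a_k\le\rho n\le\beta/4$ for $k\ge2$. Thus $\sum_ka_k\le\beta K/2\le\beta K(1-1/n)$, and so $\Phi(\beta)\le K/n$. The product $t_\rho\Phi(\beta)$ remains bounded, and Theorem~\ref{thm:het}(b) completes the proof. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Chen, Y., Lee, Y.-H. and Li, X. (2022). Item pool quality control in educational testing: Change point model, compound risk, and sequential detection. \emph{Journal of Educational and Behavioral Statistics}, 47. Theorem numbers refer to arXiv:2008.10104.
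\item Chen, Y. and Li, X. (2023). Compound sequential change-point detection in parallel data streams. \emph{Statistica Sinica}, 33. The example number refers to arXiv:1909.05903.
\item Childress, S. and Durango-Cohen, P. (2005). On parallel machine replacement problems with general replacement cost functions and stochastic deterioration. \emph{Naval Research Logistics}, 52.
\item Girshick, M. A. and Rubin, H. (1952). A Bayes approach to a quality control model. \emph{Annals of Mathematical Statistics}, 23.
\item Hong, Y., Xie, Q., Chen, Y. and Wang, W. (2023). Restless bandits with average reward: Breaking the uniform global attractor assumption. arXiv:2306.00196.
\item Jones, P. C., Zydiak, J. L. and Hopp, W. J. (1991). Parallel machine replacement. \emph{Naval Research Logistics}, 38.
\item Lu, Z., Chen, Y. and Li, X. (2022). Optimal parallel sequential change detection under generalized performance measures. \emph{IEEE Transactions on Signal Processing}, 70. arXiv:2206.08435.
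\item Manasse, M. S., McGeoch, L. A. and Sleator, D. D. (1990). Competitive algorithms for server problems. \emph{Journal of Algorithms}, 11.
\item Shiryaev, A. N. (1963). On optimum methods in quickest detection problems. \emph{Theory of Probability and Its Applications}, 8.
\item Unnikrishnan, J., Veeravalli, V. V. and Meyn, S. (2011). Minimax robust quickest change detection. \emph{IEEE Transactions on Information Theory}, 57.
\item Whittle, P. (1988). Restless bandits: Activity allocation in a changing world. \emph{Journal of Applied Probability}, 25A.
\item Zhang, X., Hong, Y. and Wang, W. (2025). Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs. arXiv:2502.06072.
\end{list}

\end{document}
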